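# Only Least Squares Has a Backward View Independent of Span

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Hasselt and Sutton (2015) showed that least-mean-squares updates towards a delayed outcome can be reproduced with two vectors of memory, however long the delay $T$. We ask how far this extends to other smooth losses, allowing the algorithm to be randomized and to make a small constant error. It extends to none of them. Every non-quadratic loss needs $\Omega(T^{1/3})$ bits per weight in the worst case, and needs $\Omega(T^{1/4})$ bits even with three weights. The exponent $1/3$ is optimal, because a new adaptive backward view approaches it for mildly asymmetric expectile losses. Every convex loss can be handled with $O(\sqrt T\log T)$ bits per weight, and for the Huber loss this is tight up to the logarithm. Every non-convex loss needs $\Omega(T)$ bits per weight when there are enough weights.

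## 1 Learning long-term predictions with other losses

Suppose that every minute we predict the amount of rain that will have fallen by the end of the month. The natural way to learn is to wait for the outcome and then take one gradient step for each prediction. This procedure is called a *forward view*. Its memory grows with the *span* of the predictions, the number of steps for which it must wait. A *backward view* computes the same weights from a summary that it maintains as the observations arrive.

For the squared loss, van Hasselt and Sutton (2015) derived a backward view that keeps just two vectors, one of which is the dutch trace. They closed by suggesting that the idea applies more widely, and that exact equivalence might be given up where it cannot be had. Changing the loss is about the smallest extension one could ask for, and it is common in practice. Clipping the error gives the Huber loss (Mnih et al., 2015), and weighting positive and negative errors differently gives an expectile loss (Newey and Powell, 1987). We show that any such change rules out independence of span, even after exactness is given up.

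Earlier work has noted obstacles to efficient backward views. Van Seijen et al. (2016, Section 7.3) remark that exact equivalence appears impossible with non-linear function approximation, and van Seijen (2016) stores recent observations instead. Tang et al. (2022) observe that the backward view of multi-step distributional learning uses memory proportional to the episode length. We know of no previous lower bound that applies to all approximate backward views.

The closest classification is due to Alvarez (2026). It shows that the exact regularized minimizer of a sum of smooth convex residual losses can be maintained in a continuous state of fixed dimension if and only if the loss is a polynomial. That theorem is topological and does not limit approximation. Bit lower bounds are known for sketching sums of particular losses (Andoni et al., 2020; Li et al., 2021) and for streaming regression (Dagan et al., 2019). Our problem is different in that a single vector would suffice if the outcome were known in advance. The whole cost comes from the late arrival of one number.

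## 2 Outline of the paper

Section 3 defines the problem. The table summarizes the results in bits per weight, for a fixed small error and in the worst case over the number $n$ of weights.

| Loss | Lower bound | Upper bound |
|---|---|---|
| Quadratic | | $O(\log T)$ (dutch trace) |
| Every non-quadratic loss | $\Omega(T^{1/3})$ | |
| Expectile with asymmetry $\eta$ | $\Omega(T^{1/3})$ | $O(T^{1/3+O(\lvert\eta\rvert)}\log^2T)$ |
| Every convex loss | | $O(\sqrt T\log T)$ |
| Huber, pseudo-Huber, log-cosh | $\Omega(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Every non-convex loss | $\Omega(T)$ | $O(T)$ real numbers (store the episode) |

Section 4 gives the upper bound for convex losses, and Section 5 matches it for the Huber loss in every dimension $n\ge3$. The idea behind the lower bound is to arrange that each possible outcome reads out a different part of the episode.

Section 6 shows that any non-linearity in the update can be used to build such a read-out, which gives $T^{1/4}$ in every dimension $n\ge3$. Section 7 raises this to $T^{1/3}$ when there are many features. Section 8 shows that no larger exponent holds for all non-quadratic losses. Section 9 treats non-convex losses, and Section 10 discusses the scope of the results.

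## 3 Forward views and their memory

An episode consists of initial weights $\theta_0\in\mathbb R^n$, feature vectors $\phi_0,\dots,\phi_{T-1}$ of Euclidean norm at most one, and finally an outcome $Z\in[-1,1]$. Shorter episodes are padded with zero features. As in van Hasselt and Sutton (2015), the initial weights stand for earlier learning. We allow $\|\theta_0\|\le\sqrt T$, which one earlier episode of $O(T)$ steps can produce from zero (see Lemma 3).

Fix a loss $\ell$ and a constant step size $\alpha$, and write $\psi=\alpha\ell'$. The forward view with outcome $z$ starts at $\theta_0$ and computes

$$\theta_{t+1}(z)=\theta_t(z)+\phi_t\,\psi\big(z-\phi_t^\top\theta_t(z)\big).\tag{1}$$

We call the argument of $\psi$ the *residual*. Throughout the paper we assume that

- $\psi$ is 1-Lipschitz, which is the usual step-size condition for a smooth loss;
- $r\psi(r)\ge0$ for all $r$, so that no update moves a prediction away from its target;
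- $\psi$ is not identically zero on $[-1,1]$.

In particular $|\psi(r)|\le|r|$. The loss is *quadratic* if $\psi$ is linear and *convex* if $\psi$ is non-decreasing.

A backward view reads the episode once, in order, and keeps a state of at most $M$ bits between inputs. It may use unlimited computation, knows the time step, and has free access to random coins. It is *$\varepsilon$-accurate* if on every episode, with probability at least $9/10$, its output is within distance $\varepsilon$ of $\theta_T(Z)$. Being within distance $\varepsilon$ means that all predictions for unit feature vectors agree to within $\varepsilon$. Let $M(n,T,\varepsilon)$ be the least memory of an $\varepsilon$-accurate backward view.

Positive constants $c,C,\varepsilon_0$ depend only on $\psi$, as does the meaning of "large $T$". Logarithms are to base two. All our lower bounds apply to the single state $S$ that is held just before $Z$ arrives.

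## 4 Convex losses and the emergence of the square root

Both of our algorithms rest on the following inequality.

**Lemma 1.** *Let $\|\phi\|\le1$, $0<\mu\le1$ and $\delta'=\delta+\phi\,(\xi-\mu\phi^\top\delta)$. Then*

$$\|\delta'\|^2+\mu(\phi^\top\delta)^2\le\|\delta\|^2+\xi^2/\mu .$$

*Proof.* With $q=\phi^\top\delta$, we have $\|\delta'\|^2-\|\delta\|^2\le2q(\xi-\mu q)+(\xi-\mu q)^2/\mu=\xi^2/\mu-\mu q^2$. ∎

For a convex loss, any two residuals satisfy $\psi(r)-\psi(r')=\mu(r-r')$ for some $\mu\in[0,1]$. Let $\delta$ be the difference between two weight vectors that are updated towards $z$ and $z'$. Lemma 1 with $\xi=\mu(z-z')$ gives

$$\|\delta'\|^2\le\|\delta\|^2+(z-z')^2,\tag{2}$$

and this also holds when $\mu=0$. The case $z=z'$ is the familiar non-expansiveness of gradient steps (e.g., Hardt et al., 2016).

**Theorem 1.** *For a convex loss, $T\ge2$ and $0<\varepsilon\le1$,*

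$$M(n,T,\varepsilon)\le C\,n\,\frac{\sqrt T}{\varepsilon}\log\frac T\varepsilon .$$

*Proof.* By (2), $\|\theta_t(z)-\theta_t(z')\|\le\sqrt T\,|z-z'|$. Comparison with the run that has zero weights and zero outcome gives $\|\theta_t(z)\|\le2\sqrt T$.

Run (1) for each outcome in a grid of spacing at most $\varepsilon/\sqrt T$, and return the run whose outcome is nearest to $Z$. This has error at most $\varepsilon/2$. Round each run, initially and after every step, to within $\nu=\varepsilon/(2T+2)$. By non-expansiveness this adds at most $\varepsilon/2$. A ball of radius $R\ge\nu$ has a $\nu$-net of at most $(3R/\nu)^n$ points, so each run takes $O(n\log(T/\varepsilon))$ bits. ∎

For a quadratic loss $\theta_t(z)$ is affine in $z$, and its slope is the dutch trace. The two runs $z=\pm1$ then suffice, which recovers the result of van Hasselt and Sutton with $O(n\log(T/\varepsilon))$ bits.

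## 5 Clipped errors and the sharpness of the square root

We now show that the grid cannot be substantially improved for the Huber loss. We use the standard fact that

$$\text{a ball of radius }a<1\text{ contains at most a fraction }a^{d-1}/2\text{ of the unit sphere in }\mathbb R^d.\tag{3}$$

For $n\ge3$, let $U$ be a maximal set of unit vectors in $\mathbb R^{n-2}$ with pairwise distances at least one. The $60^\circ$ caps around these vectors cover the sphere, and each cap lies in a ball of radius $\sqrt3/2$. So (3) gives $\log|U|\ge\max\{1,n/5\}$. The next lemma is the usual bound for the index problem (Kremer et al., 1999).

**Lemma 2.** *Suppose a random episode is built from independent uniform $u_1,\dots,u_k\in U$, and each $u_j$ can be recovered with probability at least $4/5$ from $S$ and the algorithm's coins. Then $M\ge nk/70$.*

*Proof.* Condition all informations on the coins. Fano's inequality gives $I(S;u_j)\ge0.8\log|U|-0.722\ge n/70$. By independence, $M\ge I(S;u_1,\dots,u_k)\ge\sum_jI(S;u_j)$. ∎

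Write $\theta=(x,w,y)$, with scalars $x,w$ and $y\in\mathbb R^{n-2}$. The first weight will hold a magnified copy of the outcome, the second will act as a bias, and $y$ will receive the message.

**Lemma 3.** *Let $L\ge1$ and $\theta_0=(0,L,0)$. There is a sequence of at most $CL^2$ features with the following property. For every $k\ge1$ there are outcomes $z_0,\dots,z_k$ such that the forward view with outcome $z_j$ ends at $(jL/k,\,L,\,0)$.*

*Proof.* Pick $z^\circ\in[-1,1]$ with $a=|\psi(z^\circ)|>0$, and let $b=a/(2L)$. Repeat one of the two features $(\pm b,0,0)$. For either sign, the prediction obeys $p_0=0$ and $p_{t+1}=p_t+b^2\psi(z-p_t)$.

For $z=0$ the prediction stays at zero. For $z=z^\circ$ it moves in a fixed direction by at least $b^2a/2$ per step, as long as $|p_t|<a/2$. So it reaches $|p_t|\ge a/2$ within $\lceil b^{-2}\rceil$ steps, and we stop there. With the appropriate sign of the feature, $x\ge L$ for outcome $z^\circ$, whereas $x=0$ for outcome $0$. Since $x$ is continuous in the outcome, it takes every value in between. ∎

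We call the forward view with outcome $z_j$ *run $j$*, and write $(x_j,w_j,y_j)$ for its current weights. In constructing an episode we simulate all the runs. A feature may therefore depend on the weights of all runs without depending on $Z$.

**Theorem 2.** *Suppose there are constants $\psi_-<\psi_+$ and $A$ with $|\psi(\pm r)-\psi_\pm|\le A/r^2$ for all $r>0$. This holds for the Huber, pseudo-Huber and log-cosh losses. Then for all $n\ge3$, $\varepsilon\le\varepsilon_0$ and large $T$,*

$$M(n,T,\varepsilon)\ge c\,n\sqrt T .$$

*Proof.* Let $\gamma=\psi_+-\psi_-$ and $K=\sup|\psi|$. Choose $D\ge8+8\gamma$ with $8\pi^2A/D^2\le\gamma/10$. Apply Lemma 3 with $L=\Lambda k$, where $\Lambda$ is a large constant. Then, for $i=1,\dots,k$, present the feature

$$f_i=(-Dk/L,\ \beta_i,\ u_i/2).$$

Let $r_{ij}$ be the residual of run $j$ on this step, and choose $\beta_i$ so that $r_{i,i-1}=-D/2$.

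We first check by induction that $\|f_i\|\le1$. The earlier $f_s$ have moved each run by at most $kK$. For $\Lambda\ge2K$ we thus have $w_j\ge L/2$, $|x_j|\le2L$ and $\|y_j\|\le kK$. Solving for $\beta_i$ gives $|\beta_i|\le2(1+3D+K)/\Lambda$. For large $\Lambda$, both $|\beta_i|$ and $Dk/L$ are at most $1/2$, as needed.

Next we claim that

$$r_{ij}\text{ has the sign of }j-i+\tfrac12,\qquad|r_{ij}|\ge\tfrac D2\,\big|j-i+\tfrac12\big|.\tag{4}$$

Put $a_{sj}=\psi(r_{sj})-\psi(r_{s,j-1})$, and suppose (4) holds on all steps $s<i$. Since $\sum_{l\in\mathbb Z}(l+\frac12)^{-2}=\pi^2$,

$$\sum_{s<i}\big|a_{sj}-\gamma\mathbf 1[s=j]\big|\le8\pi^2A/D^2\le\gamma/10 .\tag{5}$$

Therefore

$$r_{ij}-r_{i,j-1}=z_j-z_{j-1}+D-\sum_{s<i}f_i^\top f_s\,a_{sj}\ \ge\ D-2-2\gamma\ \ge\ 3D/4 .$$

Together with $r_{i,i-1}=-D/2$, this proves (4) on step $i$.

At the end, $y_j-y_{j-1}=\frac12\sum_su_sa_{sj}$ lies within $\gamma/20$ of $\gamma u_j/2$, by (5). From $S$, compute the algorithm's answers to both $z_j$ and $z_{j-1}$. With probability at least $4/5$ both are accurate, and for $\varepsilon<\gamma/10$ their difference then identifies $u_j$. The number of steps and $\|\theta_0\|^2$ are both $O(k^2)$, so we may take $k=\lfloor c\sqrt T\rfloor$ in Lemma 2. ∎

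## 6 Non-quadratic losses and the emergence of a gap

The last proof used the fact that a clipped error looks like a step function from far away. A general $\psi$ may be unbounded, or may differ from a linear function by a small periodic ripple. We therefore build a localized response by combining shifts and dilations of $\psi$. That such combinations are expressive is the principle behind universal approximation (Leshno et al., 1993). Here we need a quantitative form that remains valid while the updates disturb the weights.

Fix integers $k,H\ge1$ and a constant $B\ge1$. Apply Lemma 3 with $L=10Bk\sqrt H$, and keep runs $1,\dots,k$. Define

$$P_j=(X_j,W_j)=(k/L)(x_j,w_j),$$

which initially equals $(j,k)$. A *probe* is a feature $\big(-(k/L)p,\ v\big)$, where $p\in\mathbb R^2$, $\|p\|\le B$ and $\|v\|\le1/2$. It has norm less than one, and its effect on run $j$ is

$$r_j=z_j+p^\top P_j-v^\top y_j,\qquad P_j\leftarrow P_j-\frac{p\,\psi(r_j)}{100B^2H},\qquad y_j\leftarrow y_j+v\,\psi(r_j).$$

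**Lemma 4.** *Suppose at most $H$ probes have been presented, each satisfying $|v^\top y_j|\le1$ for all $j$ when it was presented. Then each had $|r_j|\le4Bk$ and moved $P_j$ by at most $k/(25H)$. The displacements $E_j=P_j-(j,k)$ satisfy*

$$\|E_j\|\le k/10,\qquad\|E_j-E_i\|\le|j-i|/10 .\tag{6}$$

*Proof.* If (6) holds before a probe, then $\|P_j\|\le2k$ and $\|P_j-P_i\|\le2|j-i|$. Hence $|r_j|\le2+2Bk\le4Bk$, and for $i\ne j$ we have $|r_j-r_i|\le4+2B|j-i|\le6B|j-i|$. The probe thus changes $E_j$ by at most $0.04k/H$ and $E_j-E_i$ by at most $0.06|j-i|/H$. Summing these changes proves (6) by induction. ∎

Let $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(-1,3,-3,1)$, and write $\Delta_h^3f(r)=\sum_l\sigma_lf(r+lh)$. Let $s$ be a random variable with density $1-|s|$ on $[-1,1]$.

**Lemma 5.** *For a non-quadratic loss there are constants $\gamma\ne0$, $h>0$ and $B\ge1$ with the following property. Whenever (6) holds, there are vectors $p(i,s,l)$ of norm at most $B$ such that*

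$$F_{ij}(s)=\sum_{l=0}^3\sigma_l\,\psi\big(z_j+p(i,s,l)^\top P_j\big)$$

*satisfies*

$$|F_{ij}(s)|\le8h,\qquad F_{ii}(s)=\gamma,\qquad\big|\mathbb E_sF_{ij}(s)\big|\le\frac{|\gamma|}{400(j-i)^2}\quad(j\ne i).$$

*Proof.* A continuous function whose third differences all vanish is a polynomial of degree at most two. If it is also Lipschitz and zero at zero, it is linear. So there are $r_0$ and $h>0$ with $\gamma=\Delta_h^3\psi(r_0)\ne0$.

Let $\lambda=X_i/W_i$. By (6), every $W_j$ lies in $[0.9k,1.1k]$ and $\|(1,-\lambda)\|\le2$. For a constant $D>0$ chosen below, set

$$p(i,s,l)=sD\,(1,-\lambda)+\big(0,\ (r_0+lh-z_i)/W_i\big).$$

Its norm is at most $B=2(D+|r_0|+3h+1)$. Substitution gives $F_{ij}(s)=\Delta^3_{h'}\psi(a+sb)$, where

$$h'=hW_j/W_i\le2h,\qquad a=z_j+(r_0-z_i)W_j/W_i,\qquad b=D\,(1,-\lambda)^\top(P_j-P_i).$$

The Lipschitz condition gives $|F_{ij}|\le4h'\le8h$. For $j=i$ we have $h'=h$, $a=r_0$ and $b=0$, so $F_{ii}=\gamma$.

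For $j\ne i$, (6) gives $|b|\ge D|j-i|/2$. Let $\Psi''=\psi$ and $G=\Delta^3_{h'}\Psi$. Since $|\Psi'''|\le1$ almost everywhere, $|G|\le h'^3\le8h^3$. Integrating by parts twice,

$$|\mathbb E_sF_{ij}|=\Big|\int_{-1}^1(1-|s|)\,G''(a+sb)\,ds\Big|=\frac{|G(a+b)-2G(a)+G(a-b)|}{b^2}\le\frac{128h^3}{D^2(j-i)^2}.$$

Choose $D$ so that $128h^3/D^2\le|\gamma|/400$. ∎

The bounds for $j\ne i$ sum, over either index, to less than $|\gamma|/100$. On average, then, four probes write into run $i$ and leave the other runs almost untouched. Repetition removes the variance.

**Theorem 3.** *For every non-quadratic loss, all $n\ge3$, $\varepsilon\le\varepsilon_0$ and large $T$,*

$$M(n,T,\varepsilon)\ge c\,n\,T^{1/4}.$$

*Proof.* Let $N=\Lambda k$ for a large constant integer $\Lambda\ge64B$, and let $H=4kN$. For each $i=1,\dots,k$, perform $N$ *rounds*. In a round, draw a fresh $s$ and compute the four vectors $p(i,s,l)$ from the current weights. Then present the four probes with these vectors and with $v=\sigma_lu_i/N$.

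We verify the hypothesis of Lemma 4 by induction over the probes. Suppose it has held so far. Within a round, $P_j$ moves by less than $1/N$, and $y_j$ moves by at most $32Bk/N\le1$. A completed round therefore adds

$$\frac{u_i}{N}\big(F_{ij}(s)+e\big)\tag{7}$$

to $y_j$, where $|e|\le8(B/N+1)\le16$. It follows that $\|y_j\|\le k(8h+16)+1$. The next probe thus has $|v^\top y_j|\le3(8h+17)/\Lambda$, which is at most one for large $\Lambda$. This completes the induction.

Using $\|v\|\le3/N$, we can sharpen the bound on the error in (7) to

$$|e|\le8\,\frac{B+3(\|y_j\|+1)}N\le\frac{32B\,(1+\|y_j\|)}N,$$

where $y_j$ is taken at the start of the round.

Now fix $j$ and $u_1,\dots,u_k$. Let $Y$ be the largest value of $(\mathbb E\|y_j\|^2)^{1/2}$ at the end of any round. Split the sum of the increments (7) into three parts.

1. The conditional means $(u_i/N)\,\mathbb E_sF_{ij}$ have partial sums of norm at most $2|\gamma|$. Their total is within $|\gamma|/100$ of $\gamma u_j$.
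2. The centred terms $(u_i/N)(F_{ij}-\mathbb E_sF_{ij})$ are martingale differences. Their partial sums have root-mean-square norm at most $8h\sqrt{kN}/N=8h/\sqrt\Lambda$.
3. The error terms have partial sums of root-mean-square norm at most $32B(1+Y)/\Lambda$.

Hence $Y\le2|\gamma|+8h+(1+Y)/2$, which bounds $Y$ independently of $\Lambda$ and $k$. For large $\Lambda$, the final weights therefore satisfy $(\mathbb E\|y_j-\gamma u_j\|^2)^{1/2}\le|\gamma|/20$.

By Chebyshev's inequality, $\|y_j-\gamma u_j\|\le|\gamma|/4$ with probability at least $24/25$. For $\varepsilon<|\gamma|/4$, the algorithm's answer to $z_j$ thus identifies $u_j$ with probability greater than $4/5$. The number of steps and $\|\theta_0\|^2$ are $O(L^2+H)=O(k^4)$. Take $k=\lfloor cT^{1/4}\rfloor$ in Lemma 2. ∎

Because Theorem 3 holds at $n=3$, it excludes a span-independent backward view with any dependence on the number of weights, including the quadratic dependence of matrix methods.

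## 7 Many features and the emergence of the cube root

With many features, each probe can write into a fresh coordinate, and repetition becomes unnecessary. To count the information written, we use the fact that (1) commutes with rotations. For $m$ vectors, *volume* means the $m$-dimensional volume of the parallelepiped they span.

**Lemma 6.** *Let $n\ge\max\{3,2m\}$. Suppose that, for some initial weights and features, there are $m$ outcomes whose final weight vectors have volume at least $b^m$. Then $M(n,T,\varepsilon)\ge nm$ for $\varepsilon\le b/8$.*

*Proof.* Apply one uniformly random orthogonal matrix to $\theta_0$ and to all the features. The $m$ final weight vectors undergo the same rotation. Call the results $v_1,\dots,v_m$, and let $d_i$ be the distance from $v_i$ to the span of $v_{<i}$. The $d_i$ are not random, and $\prod_id_i\ge b^m$.

Given $v_{<i}$, the vector $v_i$ is uniform on a sphere of radius $d_i$ in an affine space of dimension $n-i+1$. If $\varepsilon<d_i$, then by (3) a guess that is conditionally independent of $v_i$ is $\varepsilon$-accurate with probability at most $(\varepsilon/d_i)^{n/2}$. The guess computed from $S$ succeeds with probability at least $0.9$. Condition on the coins and apply the data-processing inequality to the event of success. This gives

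$$I(S;v_i\mid v_{<i})\ge0.45\,n\log(d_i/\varepsilon)-1 ,$$

which holds trivially when $d_i\le\varepsilon$. By the chain rule, $M\ge1.35\,nm-m\ge nm$. ∎

**Theorem 4.** *For every non-quadratic loss, all $n\ge3$, $\varepsilon\le\varepsilon_0$ and large $T$,*

$$M(n,T,\varepsilon)\ge c\,n\min\{n,\,T^{1/3}\}.$$

*Proof.* Let $m=\lfloor\min\{n/2,\,cT^{1/3}\}\rfloor$, so that $1\le m\le n-2$. Use the construction of Section 6 with $k=2m$ and $H=m$. The number of steps and $\|\theta_0\|^2$ are $O(m^3)$, and so are at most $T$ when $c$ is small.

Probe $t$ uses $v=e_t/2$, where $e_t$ is the $t$-th coordinate vector. That coordinate is still zero in every run, so $v^\top y_j=0$ and Lemma 4 applies. The probe fills column $t$ of the $2m\times m$ matrix $A$ with entries $A_{jt}=(y_j)_t$, setting it to

$$\tfrac12\big(\psi(z_j+p^\top P_j)\big)_{j=1}^{2m}.\tag{8}$$

We choose $p$ greedily. Let $V\subset\mathbb R^{2m}$ be the span of the earlier columns. Since $\sum_i\operatorname{dist}(e_i,V)^2=2m-\dim V\ge m$, some $i$ has $\operatorname{dist}(e_i,V)\ge1/\sqrt2$. By Lemma 5, the vector $(\mathbb E_sF_{ij})_j$ is within $|\gamma|/100$ of $\gamma e_i$, so its distance from $V$ is at least $|\gamma|/2$.

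This vector is an average of linear combinations of vectors of the form (8), each combination having coefficients of total absolute value 16. Distance from $V$ is a seminorm. So for some $s$ and $l$, the choice $p=p(i,s,l)$ gives a column at distance at least $|\gamma|/32$ from $V$. We present that probe.

After $m$ probes, $\det(A^\top A)\ge(|\gamma|/32)^{2m}$. By the Cauchy–Binet formula, this determinant is the sum of at most $4^m$ squared $m\times m$ minors. One minor therefore has absolute value at least $(|\gamma|/64)^m$. Its rows are projections of $m$ final weight vectors, and projection cannot increase volume. Lemma 6 completes the proof. ∎

## 8 Expectiles and the sharpness of the cube root

After Theorem 2 one might expect every non-quadratic loss to need $\sqrt T$. This is false. Consider the expectile update

$$\psi(r)=\alpha\,(r+\eta|r|),\qquad0<|\eta|\le1/10,\quad\alpha(1+|\eta|)\le1 .$$

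Interpolating between two runs introduces no error on a step where their residuals have the same sign. We can therefore start with two runs and add more only where the signs often differ. Adaptive subdivision is classical in approximation theory (see DeVore, 1998). What has to be proved here is that the learning dynamics can force only a few subdivisions.

**Theorem 5.** *For the expectile update, every fixed $\varepsilon\in(0,1]$ and $T\ge2$, a deterministic backward view achieves*

$$M(n,T,\varepsilon)=O\big(n\,T^{\kappa}\log^2T\big),\qquad\kappa=\frac1{3-2\log(1+4|\eta|)},$$

*with a constant that does not depend on $n$. Since $\kappa\to1/3$ as $\eta\to0$, the exponent $1/3$ in Theorem 4 cannot be increased.*

*Proof.* **The algorithm.** The parameters are a depth $J$, a threshold $\tau$ and a precision $\nu\le1$, all chosen below. We keep a binary tree of dyadic subintervals of $[-1,1]$, which at first consists of the root, at level zero. We store a weight vector at each endpoint of a leaf, starting with $\theta_0$ at $\pm1$. Let $\hat\theta_t(z)$ be the piecewise linear interpolant of the stored vectors. The output is $\hat\theta_T(Z)$.

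Let $\hat r_t(z)=z-\phi_t^\top\hat\theta_t(z)$. A dyadic interval $I=[a,b]$, whether in the tree or not, *crosses* at time $t$ if exactly one of $\hat r_t(a)$ and $\hat r_t(b)$ is positive. Put $g_t(I)=|\hat r_t(b)-\hat r_t(a)|$ if $I$ crosses, and $g_t(I)=0$ otherwise. Each leaf of level less than $J$ has a counter that starts at zero. On receiving $\phi_t$:

1. While some leaf $I$ of level less than $J$ has counter plus $g_t(I)^2$ greater than $\tau$, split it. Store the average of its endpoint vectors at its midpoint. This leaves $\hat\theta_t$ unchanged.
2. Add $g_t(I)^2$, rounded down to a multiple of $\tau/T$, to the counter of each leaf $I$ of level less than $J$.
3. Update each stored vector by (1), using its own location as the outcome, and round it to within $\nu$.

The initial vector is also rounded to within $\nu$. By (2), stored norms grow by at most two per step, so they stay at most $4T$. Whenever we sum Lemma 1 over time below, rounding therefore adds at most $\nu'=CT^2\nu$ to the right-hand side. We take $\nu$ small enough that $\nu'\le\varepsilon^2/4$.

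We use two facts about $\psi$. Its difference quotients lie in $[\alpha/2,1]$. Between $\hat r_t(a)$ and $\hat r_t(b)$, it differs from its chord by at most $\alpha|\eta|g_t(I)/2$.

**Crossings decay with depth.** Define

$$G_j^2=\sum_t\ \sum_{I\text{ of level }j}g_t(I)^2 .$$

For the root, let $\delta_t=\hat\theta_t(1)-\hat\theta_t(-1)$. Lemma 1 with $\xi=2\mu$ gives $\sum_t(\phi_t^\top\delta_t)^2\le CT$. Since $g_t\le|2-\phi_t^\top\delta_t|$ at the root, $G_0\le C_1\sqrt T$ for a constant $C_1$.

For $I=[a,b]$ with midpoint $m$, define

$$D_t=\hat\theta_t(m)-\tfrac12\big(\hat\theta_t(a)+\hat\theta_t(b)\big),\qquad d_t(I)=-\phi_t^\top D_t .$$

These are zero up to the moment at which $I$ is split. From then on all three vectors are stored. Let $\bar r$ be the average of $\hat r_t(a)$ and $\hat r_t(b)$, so that $\hat r_t(m)=\bar r+d_t(I)$. Before rounding,

$$D_{t+1}=D_t+\phi_t(\xi-\mu\phi_t^\top D_t),\qquad\xi=\psi(\bar r)-\tfrac12\big(\psi(\hat r_t(a))+\psi(\hat r_t(b))\big),$$

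for some $\mu\in[\alpha/2,1]$. Since $|\xi|\le\alpha|\eta|g_t(I)/2$, summing Lemma 1 gives

$$\sum_td_t(I)^2\le\eta^2\sum_tg_t(I)^2+2\nu'/\alpha .\tag{9}$$

Let $\Delta$ be the increment of $\hat r_t$ over $I$. Its increments over the two children $I',I''$ are $\Delta/2\pm d_t(I)$. If $I$ crosses, then exactly one child crosses, with increment at most $g_t(I)/2+|d_t(I)|$ in absolute value. If $I$ does not cross, then either neither child crosses or both do. When both do, their increments have opposite signs, so $|\Delta|/2\le|d_t(I)|$. In every case

$$\big(g_t(I')^2+g_t(I'')^2\big)^{1/2}\le g_t(I)/2+2|d_t(I)| .$$

Minkowski's inequality and (9) now give

$$G_{j+1}\le qG_j+2\big(2^{j+1}\nu'/\alpha\big)^{1/2},\qquad q=\tfrac12+2|\eta|\le0.7 .$$

Let $C_2=C_1+1$, and let $J=O(\log T)$ be the least positive integer with $C_2^2Tq^{2J}\le\varepsilon^2/4$. Take $\nu$, of size $(\varepsilon/T)^{O(1)}$, so small that the last term above is at most $q^J/J$ for all $j<J$. Then

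$$G_j\le C_2\sqrt T\,q^j\qquad(0\le j\le J).\tag{10}$$

**Accuracy.** Set $\tau=\varepsilon^2/(8J)$. Fix $z$, and let $I_t$ be the leaf containing it during update $t$, with ties resolved to the left. Before rounding, $\hat\theta_t(z)$ follows (1) with $\psi$ replaced by its chord. Apply Lemma 1 to $\hat\theta_t(z)-\theta_t(z)$, with $\xi$ equal to the error of the chord. This gives

$$\|\hat\theta_T(z)-\theta_T(z)\|^2\le\sum_tg_t(I_t)^2+\nu' .$$

The intervals $I_t$ are nested. Each one of level less than $J$ contributes at most $2\tau$, allowing for the rounding of its counter. The one of level $J$, if there is one, contributes at most $G_J^2\le\varepsilon^2/4$. The squared error is thus at most $3\varepsilon^2/4$.

**Memory.** An interval is split only if $\sum_tg_t(I)^2>\tau$. By (10), the number of splits is at most

$$\sum_j\min\{2^j,\ C_2^2Tq^{2j}/\tau\}=O\big((T/\tau)^\kappa\big),$$

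because $1+2\log(1/q)=1/\kappa$. Each leaf takes $O(n\log T)$ bits for its vectors, position and counter. ∎

This algorithm and that of Theorem 1 approximate $\theta_t(z)$ for every $t$ and $z$ at once. They therefore also reproduce the online forward view of van Hasselt and Sutton (2015, Section 4), in which an interim target in $[-1,1]$ stands in for the outcome.

## 9 Non-convex losses and the emergence of linear memory

Convexity entered only through (2), which limits how fast nearby outcomes can separate. Without convexity they can separate exponentially fast, and a new outcome can be told apart every few steps.

**Theorem 6.** *For every non-convex loss, all $n\ge3$, $\varepsilon\le\varepsilon_0$ and large $T$,*

$$M(n,T,\varepsilon)\ge c\,n\min\{n,T\}.$$

*Proof.* Since $\psi$ is Lipschitz and is not non-decreasing, it has a negative derivative at some point $r_*$. Put $g(s)=\psi(r_*+s)-\psi(r_*)$. There are $a>0$ and $\sigma\in(0,1]$ such that $g(s)\le-as$ on $[0,\sigma]$. Choose $\rho\in(0,1)$ with $\lambda=\rho(1+a)>1$.

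Let $H=mD+1$, for a constant integer $D\ge2$ chosen below. In $\mathbb R^H$, use the $H$ unit features

$$\phi_0=e_0,\qquad\phi_{t+1}=\rho\,\phi_t+\sqrt{1-\rho^2}\,e_{t+1},$$

which satisfy $\phi_t^\top\phi_l=\rho^{|t-l|}$. The matrix $\Phi$ with these columns has a bidiagonal inverse, of norm at most $K=2/\sqrt{1-\rho^2}$. Define $\theta_0$ by

$$\phi_t^\top\theta_0=-r_*-\psi(r_*)\sum_{l<t}\rho^{t-l}\qquad(0\le t<H).$$

The right-hand sides are bounded, so $\|\theta_0\|\le C\sqrt H$. With outcome zero, every residual equals $r_*$.

With outcome $z\in[0,\sigma]$, write the residual as $r_*+s_t(z)$. Then $s_t=z-\sum_{l<t}\rho^{t-l}g(s_l)$, or equivalently

$$s_0=z,\qquad s_{t+1}=(1-\rho)z+\rho\big(s_t-g(s_t)\big).$$

This sequence has three properties.

- It is non-decreasing, because $s\mapsto s-g(s)$ is non-decreasing and $s_1\ge s_0$.
- If $s_t\le\sigma$, then $s_{t+1}\ge\lambda s_t$.
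- It is at most $R=1+2|r_*|/(1-\rho)$, because our assumptions on $\psi$ give $g(s)\ge-2|r_*|$ for $s\ge0$.

Since $s_t(0)=0$ and $s_t(\sigma)\ge\sigma$, continuity gives outcomes $z_1,\dots,z_m\in[0,\sigma]$ with $s_{iD}(z_i)=\sigma$. The $m\times m$ matrix $A_{ij}=g(s_{jD}(z_i))$ then satisfies

$$|A_{ii}|\ge a\sigma,\qquad|A_{ij}|\le\sigma\lambda^{-D(i-j)}\quad(j<i),\qquad|A_{ij}|\le R\quad(j>i).$$

Multiplying each entry by $\chi^{j-i}$ does not change the determinant. Choose $\chi\in(0,1)$ so that $R\chi/(1-\chi)\le a\sigma/4$. Then choose $D$ so that $\sum_{l\ge1}(\lambda^{-D}/\chi)^l\le a/4$. In each row of the rescaled matrix, the off-diagonal entries have total absolute value at most $a\sigma/2$. Gershgorin's theorem gives $|\det A|\ge(a\sigma/2)^m$.

We have $\theta_H(z_i)-\theta_H(0)=\Phi\,\big(g(s_t(z_i))\big)_t$. Row $i$ of $A$ is therefore the image of this difference under a fixed linear map of norm at most $K$. So the $m$ differences have volume at least $(a\sigma/(2K))^m$.

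The exterior product of the differences is a signed sum of $m+1\le2^m$ exterior products, each formed from $m$ of the vectors $\theta_H(0),\theta_H(z_1),\dots,\theta_H(z_m)$. Some $m$ of these vectors thus have volume at least $(a\sigma/(4K))^m$. Apply Lemma 6 with $m=\lfloor c\min\{n,T\}\rfloor$, where $c$ is small enough that $H\le\min\{n,T\}$ and $\|\theta_0\|\le\sqrt T$. If this $m$ is zero, then $n$ is bounded by a constant and the claim follows from Theorem 3. ∎

## 10 Discussion

Among the losses of Section 3, the dutch trace is an isolated case. Measured per weight and in the worst case over the dimension, the memory of a backward view is at most logarithmic in the span for the quadratic loss. For every other convex loss it lies between $T^{1/3}$ and $\sqrt T\log T$, and neither exponent can be improved. For every non-convex loss it is at least a constant number of bits for each number that the conventional algorithm stores. The lower bounds carry over to settings with interim targets, cumulative returns or discounting whenever these include the final-outcome problem as a special case.

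Theorems 3 and 4 need learning to continue from earlier weights. If $\theta_0=0$, the expectile update is positively homogeneous, so $\theta_T(z)=|z|\,\theta_T(\operatorname{sign}z)$ and two runs suffice. This saving lasts for one episode only. By Lemma 3, a first episode of $O(T)$ steps can produce the initial weights of any of our constructions, so all the lower bounds hold for two consecutive episodes that start from zero.

These are worst-case bounds on reproducing the weights of a forward view. They do not exclude a different learner of similar statistical quality, or savings on benign data. If the outcome can take only a few known values, for instance, one run per value is exact for any loss.

Two quantitative questions remain open. In a fixed dimension $n\ge3$, Theorems 3 and 5 place the infimum of the exponents of non-quadratic losses between $1/4$ and $1/3$, and we do not know its value. We also do not know whether non-convex losses need $\Omega(nT)$ bits when $n$ is much smaller than $T$.
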